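# Size versus approximation ratio for semidefinite relaxations of subset selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subset selection asks for the best least squares fit that uses at most $k$ out of $n$ variables. We determine how large a semidefinite relaxation must be to approximate its optimum, when the feasible set does not depend on the data. Let $M=\binom nk$, with $k\to\infty$ and $k=n^{o(1)}$. The least matrix order of a relaxation whose bound is always within a factor $\Gamma$ of the optimum is $\max\{\sqrt M,\,M/\Gamma^2\}\,M^{o(1)}$, uniformly in $\Gamma\ge1$. In particular, no finite ratio is possible below $M^{1/2-o(1)}$. Such a threshold persists when the bound is only compared with the best fit on $K\ge k$ variables. For $k\to\infty$ and $n/K\to\infty$, it lies at $(n/K)^{(1/2+o(1))k}$, up to a factor polynomial in $n$. The lower bounds are unconditional, and the upper bounds come from one explicit relaxation.

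*Keywords:* Combinatorial optimization, subset selection, convex relaxation, extended formulation, factor width

## 1. Introduction

Given $A\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$ and an integer $k$, the *subset selection problem* (SSP) is to compute

$$Z_k(A,y)=\min\{\|y-Ax\|^2:\ x\in\mathbb R^n,\ \|x\|_0\le k\},$$

where $\|x\|_0$ counts the non-zero entries of $x$. It is a basic model for variable selection and sparse approximation, and it is NP-hard (Natarajan (1995)). Convex relaxations are used to certify the quality of heuristic solutions.

Ben-Ameur & Neto (2022) proposed a relaxation of polynomial size, built on an approximation of the cone generated by sparse rank-one matrices. In their experiments it is nearly exact when $m/n$ is large. When $m<n$ and $k$ grows, their bound and its competitors drop to zero. They conclude by suggesting further approximations of the same cone. This leads to the question studied here: how good can such a relaxation be, given its size?

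A *relaxation of order $N\ge1$* is a set

$$\mathcal R=\{(x,B)\in\mathbb R^n\times\mathcal S^n:\ \exists\zeta,\ (x,B,\zeta)\in\mathcal L,\ F(x,B,\zeta)\succeq0\}$$

that contains $(x,xx^\top)$ whenever $\|x\|_0\le k$. Here $\mathcal S^n$ is the space of symmetric matrices of order $n$, $\mathcal L$ is an affine subspace, and $F$ is an affine map into $\mathcal S^N$. Several constraints are placed on the diagonal of $F$. Equations and auxiliary variables are free of charge. The set $\mathcal R$ depends on $n$ and $k$, but not on the data. Its bound is

$$Z_{\mathcal R}(A,y)=\inf_{(x,B)\in\mathcal R}\ \|y\|^2-2y^\top Ax+Tr(BA^\top A)\ \le\ Z_k(A,y).$$

For $K\ge k$, we say that $\mathcal R$ has *ratio $\Gamma$ against $K$* if $Z_{\mathcal R}(A,y)\ge Z_K(A,y)/\Gamma$ for all $m$, $A$ and $y$. We omit "against $K$" when $K=k$. Let $N^\star(n,k,\Gamma)$ be the least order of a relaxation with ratio $\Gamma$.

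**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is $k_0$ such that, if $k_0\le k\le n^{\varepsilon/30}$ and $M=\binom nk$, then for every $\Gamma\ge1$,*

$$M^{-\varepsilon}\max\Big\{\sqrt M,\frac M{\Gamma^2}\Big\}\ \le\ N^\star(n,k,\Gamma)\ \le\ 4(n+1)\max\Big\{\sqrt M,\frac M{\Gamma^2}\Big\}.$$

In this range $4(n+1)\le M^\varepsilon$ once $k_0$ is large, so the exponent is determined for every ratio. A ratio $M^{o(1)}$ costs essentially as much as listing all supports. The order then decreases like $\Gamma^{-2}$ until $\Gamma=M^{1/4}$. After that, accepting a larger ratio gains essentially nothing.

The square-root threshold holds over a much wider range, and also against $K>k$. Call an instance *normalized* if $y$ and all columns of $A$ have unit norm, as in the experiments of Ben-Ameur & Neto (2022).

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there is $c$ such that the following holds for $c\le k\le K\le n/c$.*

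*(i) If $\mathcal R$ has order less than $n^{-3}(n/K)^{(1/2-\varepsilon)k}$, then for every $\delta\in(0,1)$ some normalized instance with at most $2K$ rows has $Z_K\ge1-\delta$ and $Z_{\mathcal R}<\delta$.*

*(ii) Some relaxation of order at most $n^3(n/K)^{(1/2+\varepsilon)k}$ has a finite ratio against $K$.*

Thus a relaxation below the threshold cannot exclude an almost perfect fit with $k$ variables, on data where even $K$ variables explain almost nothing.

Section 2 reviews earlier work and Section 3 contains two preliminary results. Section 4 proves the square-root barrier by exact linear algebra. Section 5 proves the lower bound $M/\Gamma^2$ by an entropy and Fourier argument. Section 6 gives the matching relaxation and completes the proofs of both theorems, and Section 7 concludes.

## 2. Formulations and size bounds from the literature

Let $\mathcal C_k$ be the conic hull of $\{xx^\top:\|x\|_0\le k\}$. This is the cone of matrices of factor width at most $k$ (Boman et al. (2005)). Every semidefinite representable cone $\mathcal K\supseteq\mathcal C_k$ gives a relaxation

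$$\mathcal R=\{(x,B):\ B-xx^\top\succeq0,\ B\in\mathcal K\}. \tag{1}$$

Ben-Ameur & Neto (2022, Propositions 2 and 3) show that their homogeneous formulations, and the bound of Bach et al. (2010), are equivalent to (1) for suitable cones. Their strongest formulation has order $O(n^2)$. Level $r$ of the hierarchy of Atamtürk & Gómez (2019) is a relaxation of order $O(n^r)$ for fixed $r$. Further semidefinite relaxations have been proposed by Cifuentes & Li (2026) and Hou et al. (2026). At the other extreme, the disjunctive approach of Balas (1985) is exact and has order about $(k+1)\binom nk$.

Algorithmic limits for SSP are known under complexity assumptions. Foster et al. (2015) study solutions that may use extra variables, while Har-Peled et al. (2018) and Gupte & Vaikuntanathan (2021) give fine-grained lower bounds. Blekherman et al. (2022) and Song & Parrilo (2023) study a different geometric question, namely how well constraints of small order approximate the positive semidefinite cone.

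Unconditional bounds on semidefinite formulations rest on the factorization theorem of Yannakakis (1991) and Gouveia et al. (2013). Lee et al. (2015) obtained superpolynomial bounds for explicit problems by approximating the factors with squares of low degree. Kothari & Lin (2026) and Pelleriti & Pokutta (2026) recently strengthened these to nearly exponential and exponential bounds. Section 5 follows the same general plan. Those results do not identify the constant in the exponent. Their rank bounds also weaken with the additive margin to be certified, so they do not directly address arbitrary ratios. To our knowledge, neither threshold in Theorem 1 has been published.

## 3. Preliminary results

We write $[n]=\{1,\dots,n\}$ and $\mathrm{col}(X)$ for the column space of $X$. Matrices carry the Frobenius norm. We use standard facts on semialgebraic maps (Bochnak et al. (1998)). In particular, semialgebraic surjections have semialgebraic sections, and each semialgebraic function satisfies a non-zero polynomial equation.

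The first result is the factorization theorem, with the semialgebraic choice used by Scheiderer (2018).

**Lemma 1.** *Let $\mathcal R$ have order $N$. There is a semialgebraic map $Q$ from $\{x:\|x\|_0\le k\}$ to $\mathcal S^{N+1}_+$ with the following property. Whenever $Z_{\mathcal R}(A,y)\ge\theta$, some $P\in\mathcal S_+^{N+1}$ satisfies*

$$\|y-Ax\|^2-\theta=Tr(PQ(x))\qquad\text{for all }x\text{ with }\|x\|_0\le k.$$

*Proof.* Let $E$ be the column space of $F$ at a feasible point of maximal rank. By convexity, $\mathrm{col}(F)\subseteq E$ at every feasible point. Add this linear condition to $\mathcal L$ and restrict $F$ to $E$. The program is now strictly feasible. By conic duality, the objective minus $\theta$ equals $Tr(P'F)+\mu$ on $\mathcal L$, for some $P'\succeq0$ and $\mu\ge0$. Choose feasible auxiliary variables $\zeta(x)$ semialgebraically, and set $Q(x)=Diag(F(x,xx^\top,\zeta(x)),1)$, padded with zeros. □

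The second result transfers our bounds to approximations of $\mathcal C_k$.

**Proposition 1.** *If $\mathcal C_k\subseteq\mathcal K\subseteq\mathcal C_K$ and $\mathcal K$ has a semidefinite representation of order $N$, then (1) has order $N+n+1$ and ratio $1$ against $K$.*

*Proof.* Let $\sigma=\|y\|^2-Z_K$. If $\|v\|_0\le K$, then $(y^\top Av)^2\le\sigma\|Av\|^2$. Hence a feasible pair $(x,B)$ satisfies

$$(y^\top Ax)^2\le Tr(BA^\top yy^\top A)\le\sigma\beta,\qquad\text{where }\beta=Tr(BA^\top A).$$

Its objective value is at least $\|y\|^2-2\sqrt{\sigma\beta}+\beta\ge Z_K$. □

In the range of Theorem 2, every cone between $\mathcal C_k$ and $\mathcal C_K$ therefore needs order at least $n^{-3}(n/K)^{(1/2-\varepsilon)k}-n-1$.

## 4. Lower bounds for arbitrary ratios

**Proposition 2.** *Let $\ell\ge3$ be an integer and $2\ell<k\le K$. Put*

$$G=\Big\lfloor\frac{k-1}{2\ell}\Big\rfloor,\qquad t=\Big\lfloor\frac{n-1}{16\ell^2K}\Big\rfloor .$$

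*Suppose that $\mathcal R$ has order $N$ with $N+1\le n^{-2}\big(t^{\ell-2}/(2\ell)\big)^G$. Then for every $\delta\in(0,1)$, some normalized instance with at most $2K$ rows has $Z_K\ge1-\delta$ and $Z_{\mathcal R}<\delta$.*

We argue by contradiction. A certificate writes $\|u-y\|^2-\delta$ as a squared norm when $u$ is a combination of $k$ columns. If $N$ is small, the factors in Lemma 1 satisfy many linear relations. We use these relations to extend the representation to every $u$, including $u=y$.

### 4.1. A normal form

Rescaling the columns does not change $Z_K$. Extreme rescalings make the factors depend on $x$ through monomials only.

**Lemma 2.** *Let $\|y\|=1$, $k'<k$, and let $\mathcal A$ be a finite set of $m\times(n-1)$ matrices $a=(a_1,\dots,a_{n-1})$ with $Z_K(a,y)\ge1-\delta$. Suppose that $Z_{\mathcal R}\ge\delta$ on every normalized instance with $m+1$ rows and $Z_K\ge1-\delta$. Then, for some $N'\le N+1$, there are*

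- *diagonal matrices $\Pi_w$ of order $N'$, indexed by $w\in\mathbb Q_+^{n-1}$ with $\sum_iw_i\le1$, only finitely many of them non-zero,*
- *matrices $R_S$ with $N'$ rows, for $S\subseteq[n-1]$ with $|S|=k'$,*
- *matrices $L_a$ with $N'$ columns, for $a\in\mathcal A$,*

*such that for all $a$, $S$ and $\xi\in\mathbb R_+^{n-1}$, with $\xi^w=\prod_i\xi_i^{w_i}$,*

$$\Big\|\sum_w\xi^wL_a\Pi_wR_S\Big\|^2=\Big\|\sum_{i\in S}\xi_ia_i-y\Big\|^2-\delta. \tag{2}$$

*Proof.* Fix positive numbers $\gamma_1,\dots,\gamma_{n-1}$ that are linearly independent over $\mathbb Q$. For $\xi>0$, let $\xi^\tau=(\tau^{\gamma_i}\xi_i)_i$. All limits are taken as $\tau\to\infty$.

*Asymptotics.* Along $\xi^\tau$, a non-zero polynomial has a single dominant monomial. So the membership of $\xi^\tau$ in a semialgebraic set is eventually constant, and its eventual value does not depend on $\xi$. Consequently, every semialgebraic function has a limit in $[-\infty,\infty]$ along $\xi^\tau$, independent of $\xi$.

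Let $\varphi$ be semialgebraic and not eventually zero. Take a non-trivial relation $\sum c_{u,j}\xi^u\varphi^j=0$. No term can dominate all the others, so the ratio of two distinct terms has a finite non-zero limit. These two terms involve different powers of $\varphi$, because a non-constant monomial in $\xi$ tends to $0$ or $\infty$. Hence

$$\varphi(\xi^\tau)=(c+o(1))\,\tau^{\langle\gamma,w\rangle}\xi^w\qquad\text{for all }\xi>0,$$

with $c\neq0$ and $w\in\mathbb Q^{n-1}$. Call $\langle\gamma,w\rangle$ the *rate* of $\varphi$. It determines $w$. A function that is eventually zero has rate $-\infty$.

*Instances.* For $a\in\mathcal A$ and large $\tau$, let $A^\tau$ have the unit columns

$$\Big(\tau^{-\gamma_i}a_i,\ \sqrt{1-\tau^{-2\gamma_i}\|a_i\|^2}\Big)\quad(i<n),\qquad(0,1)\quad(i=n),$$

and let $\bar y=(y,0)$. Deleting the last row shows that $Z_K(A^\tau,\bar y)\ge1-\delta$. Thus $Z_{\mathcal R}(A^\tau,\bar y)\ge\delta$.

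Define $x=x(S,\xi)$ by $x_i=\xi_i$ for $i\in S$, $x_n=-\sum_{i\in S}\xi_i$, and $x_i=0$ otherwise. The last coordinate of $A^\tau x(S,\xi^\tau)$ tends to zero. So $\|A^\tau x(S,\xi^\tau)-\bar y\|^2-\delta$ tends to the right-hand side of (2).

*Limit of the factors.* Put $\Phi_S(\xi)=Q(x(S,\xi))^{1/2}$. Define the rate of $u\in\mathbb R^{N+1}$ as the largest rate of an entry of $u^\top\Phi_S$, over all $S$. The vectors of rate at most a given value form a subspace, and these subspaces form a finite chain. Choose a basis $(u_\nu)$ adapted to this chain, and discard its vectors of rate $-\infty$. Each remaining vector satisfies

$$\tau^{-\langle\gamma,w_\nu\rangle}u_\nu^\top\Phi_S(\xi^\tau)\ \longrightarrow\ \xi^{w_\nu}f_\nu(S)$$

for some exponent $w_\nu$ and row vectors $f_\nu(S)$.

These limits are linearly independent as functions of $(S,\xi)$. Indeed, distinct monomials are independent. A relation among limits with the same exponent would give a combination of the corresponding $u_\nu$ of smaller rate, contrary to the choice of basis.

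Let $R_S^\tau(\xi)$ be the matrix whose rows are the left-hand sides above. By Lemma 1, there are matrices $P_a^\tau\succeq0$ such that $Tr\big(R_S^\tau(\xi)^\top P_a^\tau R_S^\tau(\xi)\big)$ tends to the right-hand side of (2), for each $(S,\xi)$. By linear independence, the sum of $R_S^\tau(\xi)R_S^\tau(\xi)^\top$ over a suitable finite set of pairs $(S,\xi)$ has a positive definite limit. Hence $P_a^\tau$ stays bounded.

Let $L_a$ be the square root of a limit point of $P_a^\tau$. Let $R_S$ have rows $f_\nu(S)$, and let $\Pi_w$ select the rows with $w_\nu=w$. Then (2) holds for $\xi>0$.

*Exponents.* We finish with the Newton polytope argument of Reznick (1978). If $w$ is a vertex of the convex hull of $\{w:L_a\Pi_wR_S\ne0\}$, then $\xi^{2w}$ occurs on the left of (2). The right-hand side is a quadratic polynomial, so $w\ge0$ and $\sum_iw_i\le1$. All other exponents may therefore be dropped. By continuity, (2) extends to $\xi\ge0$. □

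A positive dependence among the columns removes the fractional exponents.

**Lemma 3.** *Assume (2). Let $I$ and $T$ be disjoint subsets of a set $S'$ of size $k'$. Let $(b_i)_{i\in I}$ be vectors that sum to zero and span a space $E'$. There is a linear map $\Psi$ on $E'$, depending only on $S'$, $I$ and $(b_i)$, with the following property. If $a\in\mathcal A$ agrees with $b$ on $I$, and $i\in T$ has $a_i\in E'$, then*

$$L_a\Pi_{e_i}R_{S'}=L_a\Psi(a_i),$$

*and $L_a\Pi_wR_{S'}=0$ for every $w\neq e_i$ supported in $T$ with $w_i>0$.*

*Proof.* Take $\xi=\lambda\mathbf 1_I+h+\zeta$, with $h\in\mathbb R^I$, $\zeta\in\mathbb R^T_+$ and $\lambda$ large. The right-hand side of (2) does not depend on $\lambda$. Group the terms inside the left-hand norm according to $\vartheta=\sum_{i\in I}w_i$. This gives

$$\sum_{\vartheta}\lambda^\vartheta v_\vartheta(\mathbf 1_I+h/\lambda+\zeta).$$

Boundedness for $h=0$ yields $v_\vartheta(\mathbf 1_I+\zeta)=0$ for all $\vartheta>0$. Letting $\lambda\to\infty$ for general $h$, we obtain

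$$\|v_0(\zeta)+L_aH(h)\|^2=\Big\|\sum_{i\in I}h_ib_i+\sum_{i\in T}\zeta_ia_i-y\Big\|^2-\delta,$$

where $H(h)=\sum_{w:\,\vartheta=1}\langle w,h\rangle\,\Pi_wR_{S'}$.

Choose $h(u)$ linear in $u\in E'$ with $\sum_{i\in I}h_i(u)b_i=u$, and put $\Psi(u)=H(h(u))$. With $h=-\zeta_ih(a_i)$, the identity shows that $v_0(\zeta)-\zeta_iL_a\Psi(a_i)$ stays bounded as $\zeta_i\to\infty$. Every monomial in it that contains $\zeta_i$ must therefore have coefficient zero. □

### 4.2. The instances

Put

$$\kappa=G\ell,\qquad r=\lceil G/\ell\rceil,\qquad p=\lfloor K/r\rfloor+1 .$$

Then $2\kappa<k$, $r\le G$ and $K<pr<2K$. Moreover $p\kappa\le2K\ell^2$, so $8p\kappa t\le n-1$.

**A partition of words.** Split $[\kappa]$ into $G$ groups of size $\ell$, and let $g(\alpha)$ be the group of $\alpha$. The set $[t]^\kappa$ can be partitioned into at most $\chi=(2\ell t^2)^G$ classes so that

> two distinct words of one class have the same sum on every group, and they differ on at least $r$ groups. (3)

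To see this, first fix the group sums, in the spirit of Behrend (1946). There are at most $(\ell t)^G$ choices. Each word differs on fewer than $r$ groups from at most $2^Gt^{\ell(r-1)}\le(2t)^G$ words, itself included, so a greedy colouring completes the partition. The hypothesis of Proposition 2 reads

$$\varrho:=(N+1)\chi/t^\kappa\le n^{-2}.$$

**The vectors.** Let $E=E_1\oplus\dots\oplus E_p$, with $\dim E_j=r$. In each $E_j$ choose vectors $b_{j,1},\dots,b_{j,G}$, any $r$ of which are independent. Choose $y_j\in E_j$ outside the span of any $r-1$ of them, and let $y=\sum_jy_j$. Since $pr>K$, no $K$ of the vectors $b_{j,g}$ have $y$ in their span.

Give $E$ an inner product with $\|y\|=1$, and then stretch $y^\perp$ by a large factor. The distance from $y$ to each of these finitely many spans tends to $1$. We fix an inner product for which all the squared distances are at least $1-\delta$.

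**Placements.** Consider the following labels, with $\alpha\in[\kappa]$:

- *central* labels $(e,\alpha)$ with $e\in\{1,2\}$, carrying the vector $0$;
- labels $(e,j,\alpha,\sigma)$ with $e\in\{0,1,2\}$, $j\in[p]$ and $\sigma\in\{\pm1,\dots,\pm t\}$, carrying the vector $\sigma b_{j,g(\alpha)}$.

There are at most $8p\kappa t\le n-1$ labels. A *placement* is an injection $\iota$ from the labels to $[n-1]$. It defines a matrix $a(\iota)$, in which each label puts its vector in the column assigned to it and all other columns are zero. Let $\mathcal A$ be the set of these matrices. All of them have $Z_K\ge1-\delta$.

Suppose that the conclusion of Proposition 2 fails. Apply Lemma 2 with $k'=2\kappa$, and put $P_a=L_a^\top L_a$.

Given $\iota$, let $S_e$ be the image of the central labels $(e,\cdot)$, and let $S=S_1\cup S_2$. Let $I_j$ be the image of the labels $(0,j,\cdot,\cdot)$. Let $\mathcal A_0$ consist of the matrices in $\mathcal A$ that agree with $a(\iota)$ on $I_1\cup\dots\cup I_p$.

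### 4.3. Two span conditions

For $j\in[p]$ and $T\subseteq S$, call a set $S'$ of size $2\kappa$ *$(j,T)$-admissible* if $T\subseteq S'$, $S'\setminus S\subseteq I_j$, and the columns of $a(\iota)$ indexed by $S'\setminus S$ sum to zero and span $E_j$. The first condition is

$$\mathrm{col}(R_S)\subseteq\sum_{S'\ (j,T)\text{-admissible}}\mathrm{col}(R_{S'}). \tag{4}$$

For $j,l\in[p]$ and $e\in\{1,2\}$, let $\mathcal A_e$ consist of the $a\in\mathcal A_0$ whose columns indexed by $S_e$ include a basis of $E_j$ and a basis of $E_l$. Put

$$W=\sum_{a\in\mathcal A_1\cap\mathcal A_2}\mathrm{col}(P_a),\qquad\mathcal A^*=\mathcal A_1\cup\{a\in\mathcal A_2:\mathrm{col}(P_a)\subseteq W\}.$$

These objects depend on $\iota$, $j$ and $l$. The second condition is

$$P_{a(\iota)}\in\mathrm{aff}\{P_a:a\in\mathcal A^*\}. \tag{5}$$

**Lemma 4.** *Some placement satisfies (5) for all $j,l$, and satisfies (4) for all $j$ and all $T$ of the form $S_1$, $S_2$ or $S_1\cup\{i\}$ with $i\in S_2$.*

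*Proof.* We use two facts about a space of dimension $D$. In a family of subspaces, at most $D$ members fail to lie in the sum of the other members. In a family of points, at most $D+1$ members fail to lie in the affine hull of the other members. Let $\iota$ be uniformly random.

*Condition (4).* The case $T=S_1$ follows from the case $T=S_1\cup\{i\}$. Fix $j$ and one of the other $\kappa+1$ choices of $T$. Let $S_e$ be the half not contained in $T$.

For each $\alpha$, identify the labels $(0,j,\alpha,\sigma)$ with the non-zero elements $\sigma$ of the cycle $\mathbb Z/(2t+1)$, and identify the central label $(e,\alpha)$ with $0$. For $s\in[t]^\kappa$, define $\iota_s$ by

$$\iota_s(\sigma)=\iota(\sigma+s_\alpha)\qquad\text{on the cycle }\alpha,$$

and by $\iota_s=\iota$ on all other labels. Each $\iota_s$ is uniformly distributed.

If $T$ contains a position $\alpha_0$ of the half $S_e$, refine the partition (3) according to $s_{\alpha_0}$. There are now at most $t\chi$ classes. Let $s\ne s'$ lie in one class. At position $\alpha$, the set $S(\iota_{s'})$ has the element $\iota_s(s'_\alpha-s_\alpha)$. Its column in $a(\iota_s)$ is $(s'_\alpha-s_\alpha)b_{j,g(\alpha)}$. By (3), these columns sum to zero and span $E_j$. Hence $S(\iota_{s'})$ is admissible for $\iota_s$.

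In each class, (4) therefore fails for at most $N'$ of the placements $\iota_s$. Averaging over $s$, it fails for $\iota$ with probability at most $t\varrho$.

*Condition (5).* Fix $j$ and $l$. For each $e\in\{1,2\}$ and each $\alpha$, form a cycle from the central label $(e,\alpha)$, the labels $(e,j,\alpha,\sigma)$ with $\sigma>0$, and the labels $(e,l,\alpha,\sigma)$ with $\sigma<0$. Let $\mathcal D$ be a largest class in (3), so that $|\mathcal D|\ge t^\kappa/\chi$. For $s=(s^1,s^2)\in\mathcal D^2$, define $\iota_s$ by rotating the cycle $(e,\alpha)$ by $s^e_\alpha$. Write $P_s=P_{a(\iota_s)}$.

Consider the element of $S_e(\iota_s)$ at position $\alpha$. In $a(\iota_{s'})$, its column is a non-zero multiple of $b_{j,g(\alpha)}$ if $s^e_\alpha>s'^e_\alpha$, and of $b_{l,g(\alpha)}$ if $s^e_\alpha<s'^e_\alpha$. If $s'^e\ne s^e$, then by (3) both inequalities occur in each of at least $r$ groups. The sets $I_1,\dots,I_p$ and their columns do not move. Thus

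$$s'^e\neq s^e\quad\Longrightarrow\quad a(\iota_{s'})\in\mathcal A_e(\iota_s). \tag{6}$$

Call $s$ *redundant* if

$$\mathrm{col}(P_s)\subseteq\sum_{c\in\mathcal D\setminus\{s^1\}}\mathrm{col}(P_{(c,s^2)}).$$

At most $N'|\mathcal D|$ pairs are not redundant. For all but at most $2(N+1)^2$ of the redundant pairs $s$, the matrix $P_s$ lies in the affine hull of the $P_{s'}$ with $s'\ne s$ redundant.

Each such $s'$ has $a(\iota_{s'})\in\mathcal A^*(\iota_s)$. If $s'^1\ne s^1$, this is (6). Otherwise $s'^2\ne s^2$, so $a(\iota_{s'})\in\mathcal A_2(\iota_s)$. In that case, every pair $(c,s'^2)$ with $c\neq s^1$ differs from $s$ in both halves. Redundancy of $s'$ and (6) then give $\mathrm{col}(P_{s'})\subseteq W(\iota_s)$. Hence (5) fails with probability at most $\varrho+2\varrho^2$.

The total failure probability is at most $p(\kappa+1)t\varrho+3p^2\varrho$. This is less than $1$, since $8p\kappa t<n$ and $\varrho\le n^{-2}$. □

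### 4.4. Proof of Proposition 2

Fix a placement as in Lemma 4. For each pair $(j,T)$ listed there, (4) provides matrices $C_{S'}$ with

$$R_S=\sum_{S'\text{ admissible}}R_{S'}C_{S'}.$$

Apply Lemma 3 to each $S'$, with $I=S'\setminus S$, and put

$$\Phi_{j,T}(u)=\sum_{S'}\Psi_{S'}(u)\,C_{S'}\qquad(u\in E_j).$$

Then, for $a\in\mathcal A_0$ and $i\in T$ with $a_i\in E_j$,

$$L_a\Pi_{e_i}R_S=L_a\Phi_{j,T}(a_i),\qquad L_a\Pi_wR_S=0\ \text{ if }w\ne e_i,\ w_i>0,\ \mathrm{supp}(w)\subseteq T. \tag{7}$$

Define an affine map on $E$ by

$$\Theta\Big(\sum_ju_j\Big)=\Pi_0R_S+\sum_j\Phi_{j,S_1}(u_j)\qquad(u_j\in E_j).$$

Fix $j$ and $l$. We claim that every $a\in\mathcal A^*$ satisfies

$$Tr\big(\Theta(u)^\top P_a\Theta(u)\big)=\|u-y\|^2-\delta\qquad\text{for all }u\in E_j+E_l. \tag{8}$$

Let $a\in\mathcal A_e$. In (2), take $\xi$ supported on those indices of $S_e$ whose columns lie in $E_j\cup E_l$. By (7), only constant and linear terms remain inside the norm. Both sides are then polynomials, so the identity holds for $\xi$ of arbitrary signs. The columns involved span $E_j+E_l$. For $e=1$ this proves (8). For $e=2$ it proves (8) with $\Phi_{j,S_2},\Phi_{l,S_2}$ in place of $\Phi_{j,S_1},\Phi_{l,S_1}$.

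It remains to compare these maps. Let $a\in\mathcal A_1\cap\mathcal A_2$, let $i\in S_2$ have $a_i\in E_j$, and put $T=S_1\cup\{i\}$. By (7), the maps $L_a\Phi_{j,T}$ and $L_a\Phi_{j,S_1}$ agree on a basis of $E_j$ indexed within $S_1$. Hence they agree everywhere, and

$$L_a\Phi_{j,S_1}(a_i)=L_a\Phi_{j,T}(a_i)=L_a\Pi_{e_i}R_S=L_a\Phi_{j,S_2}(a_i).$$

These vectors $a_i$ span $E_j$, so $L_a\Phi_{j,S_1}=L_a\Phi_{j,S_2}$. As $\ker L_a=\mathrm{col}(P_a)^\perp$, the columns of $(\Phi_{j,S_1}-\Phi_{j,S_2})(u)$ are orthogonal to $W$. The equality $L_a\Phi_{j,S_1}=L_a\Phi_{j,S_2}$ therefore holds for every $a$ with $\mathrm{col}(P_a)\subseteq W$. The same argument applies to $l$, and (8) follows.

Equation (8) is affine in $P_a$. By (5), it also holds for the matrix $P_{a(\iota)}$, which does not depend on $j$ and $l$. Two quadratic polynomials that agree on every $E_j+E_l$ agree on $E$. At $u=y$, the left-hand side is non-negative and the right-hand side is $-\delta$, a contradiction. □

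## 5. Lower bounds for a prescribed ratio

**Proposition 3.** *Let $d\ge5$ be an integer and $d^2+2\le k\le n$. If $\mathcal R$ has order $N$ and ratio $\Gamma$, then*

$$(N+2)\,\Gamma^2\ \ge\ n^{-d^2}\left(\frac{n^{1-44/d}}{512\,k^4\ln n}\right)^k. \tag{9}$$

We use random instances with $k+d$ rows. On a suitable support, the certificate is close to a square whose terms each ignore several columns. Such a square is a smooth function of the residual, in an averaged sense. It can therefore be evaluated at residual zero, where the certified inequality is false.

### 5.1. Square roots of low degree

The next lemma iterates the average encoding inequality of quantum communication (Klauck et al. (2007)).

**Lemma 5.** *Let $a=(a_{\alpha,i})_{\alpha\in[k],\,i\in[n_0]}$ have independent entries, uniform on a finite set $\Omega_0$. Let $P_a\in\mathcal S_+^{N_1}$ satisfy $\mathbb E\,Tr\,P_a\le N_1$ and $Tr\,P_a\le T$, with $T\ge1$. Let*

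$$H\ge\ln\big(TN_1(3n_0(1+|\Omega_0|))^k\big),\qquad\lambda=n_0/H .$$

*Then there are indices $i_1,\dots,i_k$ and matrices $V_J(\omega)$, for $J\subseteq[k]$ and $\omega\in\Omega_0^k$, with the following properties. The matrix $V_J$ depends only on $(\omega_\alpha)_{\alpha\in J}$, and with $V=\sum_JV_J$,*

$$\mathbb E[P_a\mid a_{\alpha,i_\alpha}=\omega_\alpha\ \text{for all }\alpha]=V(\omega)V(\omega)^\top,\qquad\sum_J\lambda^{|J|}\,\mathbb E\|V_J\|^2\le2^k(N_1+1).$$

*Proof. One row of $a$.* Let $X\succeq0$ be a function of independent variables $a_1,\dots,a_{n_0}$, of order $\nu$ and trace at most $T'$. Put $\bar X=\mathbb EX$ and $X_{i,\omega}=\mathbb E[X\mid a_i=\omega]$. We show that

$$\sum_i\mathbb E_\omega\big\|X_{i,\omega}^{1/2}-\bar X^{1/2}\big\|^2\le\ln(\nu T')\,Tr\,\bar X+1. \tag{10}$$

The relative entropy $D(Y\|Y')=Tr\big(Y\ln Y-Y\ln Y'-Y+Y'\big)$ is jointly convex (Lindblad (1974)). It also satisfies $D(Y\|Y')\ge\|Y^{1/2}-Y'^{1/2}\|^2$. To see this, expand both sides in eigenbases of $Y$ and $Y'$, and use $s\ln(s/s')-s+s'\ge(\sqrt s-\sqrt{s'})^2$.

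Let $X_{\le i}=\mathbb E[X\mid a_1,\dots,a_i]$. Joint convexity, applied to the average over $a_1,\dots,a_{i-1}$, gives

$$\sum_i\mathbb E_\omega D(X_{i,\omega}\|\bar X)\le\sum_i\mathbb E\,D(X_{\le i}\|X_{\le i-1})=\mathbb E\,Tr(X\ln X)-Tr(\bar X\ln\bar X).$$

The first term on the right is at most $\ln T'\cdot Tr\,\bar X$. Each eigenvalue $s$ of $\bar X$ satisfies $-s\ln s\le s\ln\nu+1/\nu$. This proves (10).

*Iteration.* In $\mathbb R^{\{*\}\cup\Omega_0}$, put $\psi(\omega)=e_*+\sqrt{|\Omega_0|/\lambda}\;e_\omega$. Let

$$\Xi_\alpha=I_{N_1}\otimes\psi(\omega_1)\otimes\dots\otimes\psi(\omega_\alpha).$$

We construct indices $i_\alpha$ and matrices $X^{(\alpha)}\succeq0$ that depend only on the rows of $a$ after row $\alpha$. They will satisfy

$$\mathbb E[P_a\mid a_{\beta,i_\beta}=\omega_\beta\ (\beta\le\alpha),\ \text{rows after }\alpha]=\Xi_\alpha^\top X^{(\alpha)}\Xi_\alpha,$$

together with $Tr\,X^{(\alpha)}\le T(3n_0)^\alpha$ and $\mathbb E\,Tr\,X^{(\alpha)}+1\le2^\alpha(N_1+1)$. Start with $X^{(0)}=P_a$.

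Regard $X=X^{(\alpha)}$ as a function of row $\alpha+1$, with the later rows fixed. For a candidate index $i$, define $Y$ by

$$Y(I\otimes e_*)=\bar X^{1/2},\qquad Y(I\otimes e_\omega)=\sqrt{\lambda/|\Omega_0|}\,\big(X_{i,\omega}^{1/2}-\bar X^{1/2}\big).$$

Then $Y(I\otimes\psi(\omega))=X_{i,\omega}^{1/2}$. So $X^{(\alpha+1)}=Y^\top Y$ gives the required representation, and

$$Tr\,X^{(\alpha+1)}=Tr\,\bar X+\lambda\,\mathbb E_\omega\big\|X_{i,\omega}^{1/2}-\bar X^{1/2}\big\|^2 .$$

This is at most $(1+2\lambda)T(3n_0)^\alpha\le T(3n_0)^{\alpha+1}$, since $H\ge1$. By (10), its average over $i$ and the later rows is at most $2\,\mathbb E\,Tr\,X^{(\alpha)}+1$. Choose $i_{\alpha+1}$ that does at least as well as this average.

Finally, $X^{(k)}$ is a constant matrix. Put $V=\Xi_k^\top(X^{(k)})^{1/2}$. Expand $\Xi_k$, and let $V_J$ be the term that uses $e_{\omega_\alpha}$ exactly for $\alpha\in J$. Then $\lambda^{|J|}\mathbb E\|V_J\|^2$ is the trace of the corresponding diagonal block of $X^{(k)}$. These traces add up to $Tr\,X^{(k)}$. □

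### 5.2. Oscillation of the residual

From now on, put

$$U=n^k,\qquad m=k+d\le2k,\qquad h=\frac1{4k},\qquad\Omega=[-h,h]^m .$$

We may assume that $n\ge512k^4\ln n$ and $N+1\le U$, since (9) is otherwise trivial.

Let $y=e_1+\dots+e_k\in\mathbb R^m$. For $\omega\in\Omega^k$, let $A_\omega$ be the $m\times k$ matrix with columns $e_\alpha+\omega_\alpha$. Write $\omega_\alpha=(\omega'_\alpha,\omega''_\alpha)\in\mathbb R^k\times\mathbb R^d$.

The first $k$ rows of $A_\omega$ form a matrix $B_\omega$, and every row of $B_\omega-I$ has absolute sum at most $1/4$. Hence

$$x(\omega)=B_\omega^{-1}\mathbf 1\in[2/3,4/3]^k,\qquad A_\omega x(\omega)-y=(0,z(\omega)),\qquad z(\omega)=\sum_\alpha x_\alpha(\omega)\,\omega''_\alpha .$$

The vector $x(\omega)$ depends only on $\omega'_1,\dots,\omega'_k$. Below, $\omega$ is uniform on $\Omega^k$. The next estimate is a continuous analogue of the inner product bound of Chor & Goldreich (1988).

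**Lemma 6.** *Let $f$ and $g$ be bounded measurable functions on $\Omega^k$ with values in a Euclidean space. Suppose that $f$ does not depend on $(\omega''_\alpha)_{\alpha\in J_0}$ for some $J_0$ of size $d^2$, and that $g$ does not depend on $\omega'_\beta$ for some $\beta$. Then, for all non-zero $\eta\in\mathbb R^d$,*

$$\big|\mathbb E\,\langle f,g\rangle\,e^{\mathrm i\langle\eta,z\rangle}\big|\le U\,\|\eta\|_\infty^{-d^2/2}\,\|f\|_{L^2}\|g\|_{L^2}.$$

*Proof.* Choose $j$ with $|\eta_j|=\|\eta\|_\infty$. Freeze all coordinates except $\omega'_\beta$ and $s=(\omega''_{\alpha,j})_{\alpha\in J_0}$. Then $f$ is a function of $\omega'_\beta$ and $g$ is a function of $s$. The phase is $\eta_j\langle x_{J_0},s\rangle$ plus a function of $\omega'_\beta$.

The map $\omega'_\beta\mapsto x$ is injective, because the equation $B_\omega x=\mathbf 1$ can be solved for column $\beta$. Differentiating that equation gives $B_\omega\,dx=-x_\beta\,d\omega'_\beta$. So the Jacobian has absolute value

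$$x_\beta^k/|\det B_\omega|\ge(2/3)^k(4/5)^k .$$

Thus $x$ has density at most $(4k)^k$. Since $x$ lies in a cube of side less than $1$, the same bound holds for the density of $x_{J_0}$.

Put $\hat g(\xi)=\mathbb E_s\,g(s)e^{\mathrm i\langle\xi,s\rangle}$. Plancherel's identity gives $\int\|\hat g\|^2=(\pi/h)^{d^2}\,\mathbb E_s\|g\|^2$. Therefore

$$\mathbb E_{\omega'_\beta}\|\hat g(\eta_jx_{J_0})\|^2\le(4k)^k(4\pi k)^{d^2}|\eta_j|^{-d^2}\,\mathbb E_s\|g\|^2\le U^2|\eta_j|^{-d^2}\,\mathbb E_s\|g\|^2 .$$

Apply the Cauchy–Schwarz inequality, first in $\omega'_\beta$ and then in the frozen coordinates. □

### 5.3. Proof of Proposition 3

*Step 1: random instances.* Cut $\Omega$ into $U^{3m}$ congruent cubes. Let $\Omega_0$ be the set of their centres, and let $[\cdot]$ denote rounding to the centre. Put $n_0=\lfloor n/k\rfloor$. Given independent uniform elements $a_{\alpha,i}\in\Omega_0$, let $A$ have the $kn_0$ columns $e_\alpha+a_{\alpha,i}$, completed with zero columns. With $\delta=U^{-5/d}/(32k^2)$, we claim that

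$$\Pr\big(Z_k(A,y)<\delta^2\big)\le U^{-3}. \tag{11}$$

All columns have norm at most $2$. So a $k$-sparse vector with $\|Ax-y\|<\delta$ has a coefficient of absolute value at least $1/(4k)$ on a non-zero column. That column lies within $4k\delta$ of the span of $y$ and $k-1$ other columns. There are at most $U$ ways of choosing the columns involved.

For a fixed choice, condition on the other columns. Before rounding, the distinguished column is uniform on a cube of side $2h$, and it must lie within $8k\delta$ of a fixed $k$-dimensional subspace. This confines it to a box with $k$ sides of length $2h\sqrt m$ and $d$ sides of length $16k\delta$. The probability is at most $m^{k/2}(32k^2\delta)^d\le U^{-4}$, which proves (11).

*Step 2: normalization.* Put $\theta=\delta^2/\Gamma$. If $Z_k\ge\delta^2$, let $P_a$ be given by Lemma 1 for this $\theta$. Otherwise, put $P_a=0$. Let $\Sigma=\mathbb EP_a$. Replace $P_a$ by $\Sigma^{-1/2}P_a\Sigma^{-1/2}$, using the pseudo-inverse, and replace $Q$ by $\Sigma^{1/2}Q\Sigma^{1/2}$. The values $Tr(P_aQ(x))$ do not change, and now $\mathbb E\,Tr\,P_a\le N+1$.

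Suppose that $x$ uses one column for each $\alpha$, with coefficients in $[2/3,4/3]$. Then every coordinate of $Ax-y$ has absolute value at most $2/3$. Hence

$$Tr\,Q(x)=\mathbb E\,Tr(P_aQ(x))\le m .$$

Finally, replace $P_a$ by $0$ whenever $Tr\,P_a>U^4$. By (11) and Markov's inequality, the instances whose certificate has been set to zero have total probability at most $2U^{-3}$.

*Step 3: approximation by a square of low degree.* Apply Lemma 5 with $N_1=N+1$, $T=U^4$ and $H=8k^3\ln n$. This value of $H$ is admissible because $5+k(3m+1)\le8k^2$. We have

$$n\ge\lambda\ge\frac n{16k^4\ln n}\ge1 .$$

Put $\rho^2=4^k(N+2)\lambda^{d^2-k}$, so that $\rho\ge U^{-1/2}$. If $\rho>1$, then (9) holds. So assume that $\rho\le1$.

Write $V_J$ for $V_J([\omega])$. Write $Q_\omega$ for the value of $Q$ at the vector with coefficients $x(\omega)$ on the columns $(\alpha,i_\alpha)$. Define

$$F=\|Q_\omega^{1/2}V\|^2,\qquad F_0=\Big\|Q_\omega^{1/2}\sum_{|J|\le k-d^2}V_J\Big\|^2 .$$

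By Lemma 5,

$$F=\pi(\omega)\big(\|A_{[\omega]}x(\omega)-y\|^2-\theta\big),$$

where $\pi(\omega)$ is the conditional probability that the certificate has not been set to zero. In particular $F\le m$. We have $\mathbb E(1-\pi)\le2U^{-3}$, and rounding changes the squared norm by at most $mU^{-3}$. Therefore

$$\mathbb E\,\big|F-(\|z\|^2-\theta)\big|\le3mU^{-3}\le U^{-2}.$$

By Lemma 5 and the Cauchy–Schwarz inequality, the sum of the $V_J$ omitted from $F_0$ has $L^2$ norm at most $\rho$. Hence $\mathbb E|F-F_0|\le2m\rho+m\rho^2$. The function $\Delta=F_0-\|z\|^2+\theta$ thus satisfies

$$\mathbb E|\Delta|\le4m\rho. \t{}$$

*Step 4: Fourier decay.* Expand

$$F_0=\sum_{|J|,|J'|\le k-d^2}\langle Q_\omega V_J,V_{J'}\rangle .$$

The matrix $Q_\omega$ does not depend on any $\omega''_\alpha$. So Lemma 6 applies with $f=Q_\omega V_J$ and $g=V_{J'}$. The sum of the products of their $L^2$ norms is at most $m4^k(N+2)$.

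The function $\|z\|^2-\theta$ is a sum of $k^2+1$ terms. Each has absolute value at most $1$ and involves at most two of the $\omega''_\alpha$. Since $k-2\ge d^2$, Lemma 6 applies to each of them with $g=1$. Altogether,

$$\big|\mathbb E\,\Delta\,e^{\mathrm i\langle\eta,z\rangle}\big|\le\min\big\{4m\rho,\ U^4\|\eta\|_\infty^{-d^2/2}\big\}. \tag{12}$$

*Step 5: evaluation at residual zero.* By (12), the signed measure $\mathcal B\mapsto\mathbb E[\Delta\,\mathbf 1_{z\in\mathcal B}]$ on $\mathbb R^d$ has an integrable Fourier transform. It therefore has a continuous density $\varphi$. Split the inversion integral at $\|\eta\|_\infty=\eta_0:=U^{12/d^2}$. This gives

$$\varphi(0)\le(2\pi)^{-d}(2\eta_0)^d\Big(4m\rho+\frac2{d-2}\,U^{-2}\Big)\le5m\rho\,U^{12/d}.$$

On the other hand, $F_0\ge0$ implies $\Delta\ge\theta-\|z\|^2$. Given $\omega'_1,\dots,\omega'_k$, the coordinates of $z$ are independent. Each has a symmetric log-concave density supported in $[-1/3,1/3]$. So $\Pr(\|z\|_\infty\le s)\ge(2s)^d$ for small $s$, and

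$$\int_{[-s,s]^d}\varphi\ \ge\ (\theta-ds^2)(2s)^d .$$

Letting $s\to0$ yields $\varphi(0)\ge\theta$.

Combining the two estimates with $m\le2k$ and the value of $\theta$, we obtain

$$\rho\,\Gamma\ge\frac{U^{-22/d}}{10\cdot2^{10}k^5}.$$

Since $k\ge27$, the square of the denominator is at most $8^k$. Hence

$$(N+2)\Gamma^2\ge\frac{\lambda^{k-d^2}U^{-44/d}}{32^k},$$

and the bounds on $\lambda$ give (9). □

## 6. Upper bounds

A *covering* is a family of $K$-subsets of $[n]$ such that every $k$-subset lies in one of them. The disjunctive formulation uses one positive semidefinite block for each member. We arrange these blocks in a rectangular array and impose a single, smaller constraint.

Let $(C_{uv})_{u\in[s],v\in[t]}$ be a covering, with repetitions allowed. Introduce symmetric matrices $X_{uv}$ indexed by $\{0,1,\dots,n\}$, which vanish outside the rows and columns in $\{0\}\cup C_{uv}$. They are not required to be positive semidefinite. With $Y_u=\sum_vX_{uv}$ and $Y'_v=\sum_uX_{uv}$, consider

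$$\sum_{u,v}X_{uv}=\begin{pmatrix}1&x^\top\\x&B\end{pmatrix},\qquad\mathcal M=\begin{pmatrix}Diag(Y_1,\dots,Y_s)&(X_{uv})_{u,v}\\(X_{uv})_{u,v}^\top&Diag(Y'_1,\dots,Y'_t)\end{pmatrix}\succeq0. \tag{13}$$

**Proposition 4.** *Formulation (13) is a relaxation of order $(n+1)(s+t)$ with ratio $\sqrt s$ against $K$.*

*Proof.* Let $\|x\|_0\le k$ and $\bar x=(1,x)$. Put $X_{uv}=\bar x\bar x^\top$ for one set $C_{uv}$ that contains the support of $x$, and put all other blocks equal to zero. Then $\mathcal M$ is positive semidefinite of rank one. So (13) is a relaxation.

Now take any feasible point, and let $\bar A=(y,-A)$. Its objective value is

$$o=\sum_uo_u=\sum_vo'_v,\qquad o_u=Tr(\bar AY_u\bar A^\top)\ge0,\qquad o'_v=Tr(\bar AY'_v\bar A^\top)\ge0 .$$

We may assume that $Z_K>0$. Let $r_{uv}$ be the least squares residual of $y$ on the columns in $C_{uv}$. Put $w_{uv}=r_{uv}/\|r_{uv}\|^2$ and $W_{uv}=w_{uv}w_{uv}^\top$. The operator norm of $W_{uv}$ is at most $1/Z_K$. The vector $\bar A^\top w_{uv}$ equals $1$ at index $0$ and vanishes on $C_{uv}$. Consequently,

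$$1=\sum_{u,v}(X_{uv})_{00}=\sum_{u,v}Tr(\bar AX_{uv}\bar A^\top W_{uv}).$$

Fix $u$. Let $\Xi$ be the block column with $\bar A^\top$ in the block of $Y_u$ and zeros elsewhere. Let $\Xi'$ have $\bar A^\top W_{uv}$ in the block of $Y'_v$ for every $v$, and zeros elsewhere. Since $\mathcal M\succeq0$, the Cauchy–Schwarz inequality gives

$$\sum_vTr(\bar AX_{uv}\bar A^\top W_{uv})=Tr(\Xi^\top\mathcal M\Xi')\le\sqrt{o_u}\,\frac{\sqrt o}{Z_K}.$$

Summing over $u$ and using $\sum_u\sqrt{o_u}\le\sqrt{s\,o}$, we get $1\le\sqrt s\,o/Z_K$. □

Given a covering with $M$ members and $\Gamma\ge1$, take $s=\min\{\lfloor\Gamma^2\rfloor,\lceil\sqrt M\rceil\}$ and $t=\lceil M/s\rceil$. The resulting relaxation has ratio $\Gamma$ against $K$, and its order is at most

$$4(n+1)\max\{\sqrt M,\ M/\Gamma^2\}. \tag{14}$$

*Proof of Theorem 2.* For (i), apply Proposition 2 with $\ell=\lceil3/\varepsilon\rceil$. If $c$ is large, its parameters satisfy $t^{\ell-2}/(2\ell)\ge(n/K)^{\ell-3}$ and

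$$(\ell-3)G\ge(\ell-3)\Big(\frac k{2\ell}-1\Big)\ge\Big(\frac12-\varepsilon\Big)k .$$

Since $N+1\le nN$, the hypothesis of Proposition 2 holds.

For (ii), a random $K$-set contains a given $k$-set with probability $\binom Kk/\binom nk\ge(K/(en))^k$. By a union bound, there is a covering with at most $1+k\ln n\,(en/K)^k\le n^2(en/K)^k$ members. For large $\Gamma$, the order (14) is then at most $4n(n+1)(en/K)^{k/2}$. This is at most $n^3(n/K)^{(1/2+\varepsilon)k}$ when $c$ is large. □

*Proof of Theorem 1.* The upper bound is (14) for the family of all $k$-sets.

For the lower bound, note that $n$ is large when $k_0$ is. By Theorem 2(i), with $K=k$ and $\varepsilon/4$ in place of $\varepsilon$, every finite ratio requires

$$N\ge n^{-3}(n/k)^{(1/2-\varepsilon/4)k}\ge n^{(1/2-\varepsilon)k}\ge M^{1/2-\varepsilon}.$$

Next, apply Proposition 3 with $d=\lceil264/\varepsilon\rceil$. For large $k_0$, we have $d^2\le\varepsilon k/6$ and $512k^4\ln n\le n^{\varepsilon/6}$. Hence $3N\Gamma^2\ge n^{(1-\varepsilon/2)k}$, and so $N\ge M^{1-\varepsilon}/\Gamma^2$. □

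## 7. Conclusion and further research directions

For $k\to\infty$ with $k=n^{o(1)}$, the trade-off between the order of a semidefinite relaxation of SSP and its worst-case ratio is now known up to a factor $\binom nk^{o(1)}$. Formulation (13) attains it at every ratio. This formulation has as many variables as enumeration, so we claim no gain in running time.

The results also limit the approach suggested by Ben-Ameur & Neto (2022). In the range of Theorem 2, no fixed family of fewer than $(n/K)^{(1/2-\varepsilon)k}/n^3-O(n^2)$ inequalities from the dual cone of $\mathcal C_k$ can give their formulation a finite ratio against $K$. These are worst-case statements about feasible sets chosen in advance. They do not cover cuts generated from the data, or preprocessing beyond normalization, and they are compatible with good performance on well-conditioned instances.

Three questions remain open. The first is the exact threshold when $n/K$ is a constant. The second is whether the term $M/\Gamma^2$ remains optimal when $k$ is a fixed power of $n$. The third is the trade-off above the threshold when $K$ is much larger than $k$, since the instances of Section 5 have only a few more than $k$ rows.
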